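\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\square$}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Ha}{\mathcal{H}_1}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Dimension Ranges for False Discovery Control with Uncorrelated Screening in Two-sample $t$ Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelated screening (US) procedure of Liu (2014) divides $m$ two-sample $t$ tests into two families by means of an auxiliary statistic, and applies the Benjamini--Hochberg (B-H) method in each. It is known to control the false discovery proportion (FDP) for sub-exponential data when the sample size $n$ is at least of order $(\log m)^{\zeta}$ with $\zeta>5$. We find its exact range of validity. Under a bound on $\ep\exp(t_0|X|^r)$, $0<r\le1$, the range is $\log m=o(n^{\min(r/2,1/3)})$. Under a bound on moments of order $q>2$, it is $m=O(n^{q/2-1})$. Outside these ranges FDP control fails at every nominal level. The B-H method itself needs only $\log m=o(n^{\min(1-2/q,1/3)})$, so screening by an uncorrelated statistic can destroy its robustness to heavy tails. We show that the whole B-H range is recovered if the means are sparse, and for arbitrary means if one count in the procedure is bounded from below. The proofs rest on a joint moderate deviation theorem for the test statistic and the noncentral screening statistic. We also identify the signal size that US needs for asymptotically sparse means, and prove that no procedure can lower it.
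\end{abstract}

\section{Introduction}

Given independent samples of sizes $n_1$ and $n_2$ from two $m$-dimensional populations, we wish to test
\[
H_{i0}:\ \mu_{i,1}=\mu_{i,2}\quad\mbox{versus}\quad H_{i1}:\ \mu_{i,1}\ne\mu_{i,2},\qquad 1\le i\le m,
\]
where $\mu_{i,j}$ is the mean of coordinate $i$ in population $j$. The usual way to control the false discovery rate (FDR) is to apply the method of Benjamini and Hochberg (1995) to two-sample $t$ statistics $T_i$. One attraction of this approach is that studentization protects it against heavy tails. Write $n=\min(n_1,n_2)$. Chang, Shao and Zhou (2016) prove that, with moments of order $q\in(2,3]$, the null tail of $T_i$ is asymptotically normal up to $o(n^{1/2-1/q})$. With four moments, they and Liu and Shao (2014) show that the B-H method is valid for $\log m=o(n^{1/3})$, and that skewness can invalidate it beyond this range.

The statistics $T_i$ ignore any sparsity of the two mean vectors. Liu (2014) recovers this information through a precision-weighted sum $S_i$ of the two sample means, which is asymptotically uncorrelated with $T_i$. His US procedure treats the hypotheses with large and small $|S_i|$ separately. His main result, Theorem 3.1, gives FDP control for sub-exponential populations when $n\ge c(\log m)^\zeta$ for some $\zeta>5$. The idea is related to independent filtering (Bourgon, Gentleman and Huber, 2010). It has been developed in the CARS procedure of Cai, Sun and Wang (2019), the GAP procedure of Xia, Cai and Sun (2020), and the network tests of Xia and Li (2019). These papers give sufficient conditions for validity. We know of no result that determines what the screening step actually requires.

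\emph{Is the US procedure valid whenever the B-H method is?} We show that it is not, and we locate the boundary. Each restriction in the following table is necessary and sufficient for FDP control over the corresponding class of standardized errors $\xi$.
\begin{center}
\begin{tabular}{lll}
\hline
Bounded quantity & Procedure and means & Exact range\\
\hline
$\ep|\xi|^q$, $q>2$ & US, arbitrary means & $m=O(n^{q/2-1})$\\
$\ep e^{t_0|\xi|^r}$, $0<r\le1$ & US, arbitrary means & $\log m=o(n^{\min(r/2,1/3)})$\\
$\ep|\xi|^q$, $q>2$ & US, sparse means & $\log m=o(n^{\min(1-2/q,1/3)})$\\
$\ep|\xi|^q$, $q>2$ & modified US, arbitrary means & $\log m=o(n^{\min(1-2/q,1/3)})$\\
\hline
\end{tabular}
\end{center}
Under Liu's tail condition, his sample size requirement can therefore be replaced by $n/(\log m)^3\to\infty$, and by nothing weaker. With three moments, US tolerates only $O(\sqrt n)$ hypotheses in general, while the modified procedure tolerates $\exp(o(n^{1/3}))$. The cause of the failure is that the family with small $|S_i|$ may consist entirely of coordinates containing an outlier.

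The exponents $1/3$ and $1-2/q$ are familiar from the marginal theory. The restrictions $m=O(n^{q/2-1})$ and $\log m=o(n^{r/2})$ are caused by screening. In all four cases sufficiency requires the joint tails of $(S_i,T_i)$. These do not follow from the marginal results above, or from the results for centered Hotelling statistics of Liu, Shao, Shi and Xu (2026). Indeed $S_i$ is not centered under $H_{i0}$, and its location depends on the sample variances. We use Cram\'er's change of measure, and we separate large observations as in Shao (1999) and Jing, Shao and Wang (2003). The additional step is a bound on the joint Gaussian approximation given the large observations. It shows that they move the location of $S_i$ towards zero, which is harmless in one family but not in the other.

Section 2 describes the procedure and Section 3 states the results. Section 4 presents the models behind the necessity statements, Section 5 discusses limitations, and Section 6 contains the proofs. We write $L=\log m$, and $Z$ for a standard normal variable with density $\phi$. The symbol $|\cdot|$ denotes cardinality or Euclidean norm. Limits are taken as $m\to\infty$. The populations may depend on $m$, but the positive constants $c,C$ do not.

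\section{The uncorrelated screening procedure}

For $j=1,2$ we observe $n_j$ independent copies of $(X_{1,j},\ldots,X_{m,j})$, and the two samples are independent. Let $\sigma_{i,j}^2>0$ be the variance of $X_{i,j}$ and put $\xi_{i,j}=(X_{i,j}-\mu_{i,j})/\sigma_{i,j}$. Denote the sample means and unbiased sample variances by $\bar X_{i,j}$ and $\hat\sigma_{i,j}^2$. As in Liu (2014), there are two versions of the statistics.

\emph{Case I, pooled variances.} Here we assume $\sigma_{i,1}=\sigma_{i,2}$ and $c\le n_1/n_2\le C$. Set $\hat\omega_{i,j}=\sqrt{n_j}/\hat\sigma_{i,pool}$, where $\hat\sigma^2_{i,pool}=\sum_j(n_j-1)\hat\sigma^2_{i,j}/(n_1+n_2-2)$.

\emph{Case II, separate variances.} Set $\hat\omega_{i,j}=\sqrt{n_j}/\hat\sigma_{i,j}$. We assume nothing about $n_1/n_2$ or $\sigma_{i,1}/\sigma_{i,2}$.

With $\hat\omega_i=(\hat\omega_{i,1},\hat\omega_{i,2})$, Liu's statistics can be written in both cases as
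\begin{equation}\label{ST}
T_i=\frac{\hat\omega_{i,1}\hat\omega_{i,2}(\bar X_{i,1}-\bar X_{i,2})}{|\hat\omega_i|},\qquad
S_i=\frac{\hat\omega_{i,1}^2\bar X_{i,1}+\hat\omega_{i,2}^2\bar X_{i,2}}{|\hat\omega_i|}.
\end{equation}
We set both to zero if a variance estimate in them vanishes. The population version of $S_i$ is
\[
h_i=(\omega_{i,1}^2\mu_{i,1}+\omega_{i,2}^2\mu_{i,2})/|\omega_i|,\qquad \omega_{i,j}=\sqrt{n_j}/\sigma_{i,j}.
\]
The p-values are $p_i=G(|T_i|)$, where $G$ is the two-sided tail function of Student's distribution with $n_1+n_2-2$ degrees of freedom.

Fix a level $\alpha\in(0,1)$ and a number $\eta\in[0,1]$. A screening level $\lambda$ defines the families $\B_{1,\lambda}=\{i:|S_i|\ge\lambda\}$ and $\B_{2,\lambda}=\{i:|S_i|<\lambda\}$. Put
\[
\hat m_{1,\lambda}=|\B_{1,\lambda}|,\qquad \hat m_{2,\lambda}=\max(|\B_{2,\lambda}|,\eta m).
\]
For $f=1,2$, let $\hat k_{f,\lambda}$ be the largest $k\ge0$ such that at least $k$ members of $\B_{f,\lambda}$ have $p_i\le\alpha k/\hat m_{f,\lambda}$. It is zero for an empty family. Reject the members of $\B_{f,\lambda}$ with $p_i\le\alpha\hat k_{f,\lambda}/\hat m_{f,\lambda}$. There are exactly $\hat k_{f,\lambda}$ of them. Let $R_\lambda=\hat k_{1,\lambda}+\hat k_{2,\lambda}$, and let $V_\lambda$ be the number of false rejections. The choice $\lambda=0$ gives the B-H method.

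Let $\Lambda$ be a nonrandom closed set with $\{0\}\subset\Lambda\subset\{0\}\cup[1,4\sqrt L]$.
\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{US testing with floor $\eta$.} Choose $\hat\lambda\in\Lambda$ to maximize $R_\lambda$, and report the rejections made at $\hat\lambda$.}}
\end{center}
Liu's procedure has $\eta=0$ and $\Lambda=\Lambda_N:=\{l\sqrt L/N:l=0,\ldots,4N\}$ with $N$ fixed. This grid is admissible for all large $m$. The modified procedure has $\eta>0$. At a given $\lambda$ it differs from the original only if the second family has fewer than $\eta m$ members.

\section{Theoretical results}

\subsection{FDR and FDP control}

Let $\Hn$ and $\Ha$ index the true and false null hypotheses, with sizes $m_0$ and $m_1$. Write $FDP=V_{\hat\lambda}/\max(1,R_{\hat\lambda})$ and $FDR=\ep[FDP]$. We use the following conditions.

\medskip
\noindent\textbf{(D).} $\Hn$ can be partitioned into $K=K_m$ classes such that, within each class, the pairs $(X_{i,1},X_{i,2})$ are mutually independent.

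\smallskip
\noindent\textbf{(M$_q$).} $\max_{i,j}\ep|\xi_{i,j}|^q\le C$, where $q>2$.

\smallskip
\noindent\textbf{(E$_r$).} $\max_{i,j}\ep\exp(t_0|\xi_{i,j}|^r)\le C$ for some constant $t_0>0$, where $0<r\le1$.

\smallskip
\noindent\textbf{(S).} At least $cm$ indices $i\in\Hn$ satisfy $|h_i|\le\lambda$ for every positive $\lambda\in\Lambda$.

\medskip
Condition (S) is a weak form of sparsity. It holds if a fixed fraction of the coordinates have mean zero in both populations. For $\Lambda_N$ it is enough that a fixed fraction are nulls with $h_i=o(\sqrt L)$. Define
\[
d_m=K\log\{2+\min(|\Lambda|,L)\}.
\]

\begin{theorem}\label{th1}
Assume (D) and one of the following.
\begin{itemize}
\item[(a)] (M$_q$) holds and $m=O(n^{q/2-1})$.
\item[(b)] (E$_r$) holds and $\log m=o(n^{\min(r/2,1/3)})$.
\item[(c)] (M$_q$) holds, $\log m=o(n^{\min(1-2/q,1/3)})$, and either (S) holds or $\eta>0$.
\end{itemize}
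Then, for every $\eps>0$,
\begin{equation}\label{main}
\sup_{\lambda\in\Lambda}\{V_\lambda-(\alpha+\eps)R_\lambda\}_+=O_\pr(d_m).
\end{equation}
In particular, if $R_{\hat\lambda}/d_m\to\infty$ in probability, then $\pr(FDP\le\alpha+\eps)\to1$ for every $\eps>0$, and $\limsup FDR\le\alpha$.
\end{theorem}

Part (b) contains Theorem 3.1 of Liu (2014). His tail condition is (E$_1$). He also assumes that each null coordinate is independent of the collection of all nulls outside a set of at most $K_0$ indices, with $K_0$ fixed. Join two indices if either lies in the exceptional set of the other. Every subgraph has a vertex of degree at most $2K_0$, so the graph can be colored with $2K_0+1$ colors. Each coordinate is independent of the rest of its color class, and (D) follows. For $\Lambda_N$ we then have $d_m\asymp1$, and our condition on $R_{\hat\lambda}$ is his condition $R_{\hat\lambda}\to\infty$.

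Besides enlarging the range of $m$ and allowing heavy tails, the theorem removes his bounds on the ratios of variances and sample sizes in Case II. It lets $K$ grow. It also permits any data-driven choice of $\lambda$ from the whole interval $[1,4\sqrt L]$, with $d_m\asymp K\log\log m$.

None of the three growth restrictions can be relaxed.

\begin{theorem}\label{th2}
Let $\alpha\in(0,1)$, $\Lambda=\Lambda_N$ and $n=n_m\to\infty$, and consider either Case I or Case II. Suppose that the growth restriction in one of (a), (b), (c) is violated. For (a) and (b) let $\eta=0$; for (c) let $\eta\in[0,1]$ be arbitrary. Then there are populations satisfying the other assumptions of that part such that, along a subsequence and for some $\eps>0$,
\[
R_{\hat\lambda}\to\infty\mbox{ in probability}\qquad\mbox{and}\qquad\pr(FDP>\alpha+\eps)\to1.
\]
They have independent coordinates and $\sigma_{i,1}=\sigma_{i,2}$. The sample sizes are $n_1=n$ and $n_2=\varrho n$ for a fixed integer $\varrho\ge1$, with $\varrho=1$ in Case II.
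\end{theorem}

When $\Lambda=\{0\}$ the value of $\eta$ is irrelevant, so the B-H method satisfies (\ref{main}) throughout the range in (c). The gap between that range and the ranges in (a) and (b) is thus due to screening alone.

\subsection{Power comparison}

The power of a procedure is the fraction of $\Ha$ that it rejects. We consider the sparse configurations of Liu (2014). Let $0<\beta<1$, $0\le\gamma\le1$, $0\le h\le2$, $\kappa\ge0$, $\theta>0$ and $0<\rho\le1$, and suppose that
\begin{gather}
m_1=\lfloor m^\beta\rfloor,\qquad
\frac{|\mu_{i,1}-\mu_{i,2}|}{(\sigma_{i,1}^2/n_1+\sigma_{i,2}^2/n_2)^{1/2}}=\theta\sqrt L\quad(i\in\Ha),\label{P1}\\
|\{i\in\Hn:|h_i|>h\sqrt L\}|=O(m^\gamma),\qquad
|\{i\in\Ha:|h_i|\ge\kappa\sqrt L\}|\ge\rho m_1.\label{P2}
\end{gather}
Define $\theta_*\ge0$ by
\[
\theta_*^2=\max\{0,\ 2(\gamma-\beta),\ 2(1-\beta)-(\kappa-h)_+^2\}.
\]

\begin{theorem}\label{th3}
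Assume (D), one of (a)--(c), $m_1=o(m)$ and $d_m=o(m_1)$.

(i) We have $\mathrm{power}_{US}\ge\mathrm{power}_{BH}-o_\pr(1)$.

(ii) Suppose that (\ref{P1}) and (\ref{P2}) hold with $\theta>\theta_*$. There is $\delta>0$, depending only on $(\theta,\beta,\gamma,h,\kappa)$, with the following property. If every point of $[0,4\sqrt L]$ is within $\delta\sqrt L$ of $\Lambda$, then $\pr(\mathrm{power}_{US}\ge\rho-\eps)\to1$ for every $\eps>0$.
\end{theorem}

\begin{theorem}\label{th4}
Let $0<\theta<\theta_*$, $\alpha'<1$ and $\eps>0$, and let the errors be independent $N(0,1)$ variables. For every sequence of procedures there are means satisfying (\ref{P1}) and (\ref{P2}) with $\rho=1$ such that $\pr(FDP\le\alpha',\ \mathrm{power}\ge\eps)\to0$.
\end{theorem}

Theorem 3.4 of Liu (2014) covers two regions. One is $\theta^2>2(1-\beta)$, where B-H already succeeds. The other is $\kappa-h>\sqrt{2(1-\beta)}$ with $\theta^2>2(\gamma-\beta)$. Our results show that the two sources of information add in squares. Provided $\theta^2>2(\gamma-\beta)$, the boundary is the circle $\theta^2+(\kappa-h)_+^2=2(1-\beta)$. US attains it with or without the floor.

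\section{Examples}

The following models are analyzed in Section 6.2; we do not rely on simulation. All coordinates are independent, and $g$ denotes an $N(0,1)$ variable independent of the Bernoulli variable $J$.

\medskip
\textbf{Model 1.} Let $n_1=n_2=n$, and let the null means be zero. The errors are distributed as $E-1$ in the first sample and as $1-E$ in the second, where $E$ is standard exponential.

\medskip
\textbf{Model 2.} Let $n_1=n_2=n$, and let the null means be zero. The errors are distributed as $g+\sqrt{8n/L}\,(J-1/n)$ in the first sample and as its negative in the second, where $\pr(J=1)=1/n$.

\medskip
\textbf{Model 3.} Let $n_1=n$ and $n_2=\varrho n$, and let all means equal $\mu$. The errors in the first sample are distributed as $g+a\sqrt n(J-\nu/n)$, where $\pr(J=1)=\nu/n$, $\nu\to0$ and $m\nu\to\infty$. The errors in the second sample are normal with the same variance $\sigma^2=1+o(1)$. In Case I take
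\[
a=\sqrt{3(1+\varrho)},\qquad \mu\sqrt{n_1+n_2}=6\sqrt L,
\]
with $\varrho$ a large constant. In Case II take
\[
\varrho=1,\qquad a=5,\qquad \mu\sqrt{n/26+n/\sigma^2}=4\sqrt L+x,
\]
with $x$ a large constant.

\medskip
Models 1 and 2 make the marginal p-values inaccurate. Model 1 is an instance of the skewness effect found by Liu and Shao (2014) and Chang, Shao and Zhou (2016). Model 3 works differently. A vanishing fraction of the coordinates contain one outlier, which inflates the sample variance and lowers $S_i$. At $\lambda=4\sqrt L$ the second family contains only coordinates with outliers. Most of its members have small p-values, so many are rejected although every null hypothesis is true. A positive floor stops the procedure from treating this small family as a small testing problem.

\section{Discussion}

Our results favor a positive floor. It restores the full range of the B-H method, and both conclusions of Theorem \ref{th3} remain true with it.

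The ranges are exact in a worst-case sense, for the statistics (\ref{ST}) with Student calibration. The populations in Models 2 and 3 vary with $n$, as both Liu's assumptions and ours allow. Particular populations, or other calibrations such as the bootstrap, may permit larger $m$. We have not shown that the factor $d_m$ is optimal, and we do not address Liu's conjecture that $R_{\hat\lambda}\to\infty$ is nearly necessary for FDP control.

Procedures that form more than two families also use events of the form $\lambda\le|S_i|<\lambda'$. Model 3 suggests that they need a similar safeguard, but we have not analyzed them.

\section{Proof of main results}

Put $Q_1(\lambda,x)=\pr(|Z+x|\ge\lambda)$, $Q_2=1-Q_1$ and $G_0(t)=Q_1(t,0)$. We use the standard fact that $G(t)/G_0(t)\to1$ uniformly for $0\le t\le o(n^{1/4})$. Each of (a)--(c) implies that
\begin{equation}\label{basic}
\mbox{(M$_{q_0}$) holds and }\ \Delta:=L^{q_0/2}n^{1-q_0/2}\to0\quad\mbox{for some }q_0\in(2,3].
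\end{equation}
In particular $L^3/n\to0$.

\subsection{Proof of Theorem \ref{th1}}

The proof uses Lemma \ref{le1}, stated at the end of this subsection. Define
\[
V_f(\lambda,t)=|\{i\in\Hn\cap\B_{f,\lambda}:|T_i|\ge t\}|,\qquad m^o_{f,\lambda}=\sum_{i\in\Hn}Q_f(\lambda,h_i).
\]
Below, the $O_\pr$ terms do not depend on $\lambda\in\Lambda$ or $t\ge0$. We claim that for every $\eps\in(0,1)$,
\begin{equation}\label{ulln}
|V_f(\lambda,t)-m^o_{f,\lambda}G(t)|\le\eps\, m^o_{f,\lambda}G(t)+O_\pr(d_m).
\end{equation}
We first prove this for $f=1$ under (\ref{basic}), and for $f=2$ under (a) or (b).

When $f=2$, omit from the count the coordinates for which the event $\mathcal E_i$ of Lemma \ref{le1} fails. There are $O_\pr(1)$ of these. For either $f$, the resulting count $Y$ is a sum of indicators, one for each null coordinate. By Lemma \ref{le1}, uniformly in $(\lambda,t)$,
\[
\ep Y=(1+o(1))m^o_{f,\lambda}G(t)+O(1/m).
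\]
As in Janson (2004), H\"older's inequality over the $K$ classes gives $\ep e^{sY/K}\le\exp\{(e^s-1)\ep Y/K\}$ for real $s$. Taking $s=\log(1\pm\eps)$ yields
\begin{equation}\label{chern}
\pr(|Y-\ep Y|\ge\eps\,\ep Y+x)\le2\exp\{-c_\eps(\ep Y+x)/K\},\qquad x\ge0.
\end{equation}

If $|\Lambda|\le L$, let $\Lambda'=\Lambda$. Otherwise let $\Lambda'$ consist of $0$ and a grid on $[1,4\sqrt L]$, including the endpoints, such that $1+m^o_{f,\lambda}$ changes by a factor of at most $1+\eps$ between neighbors. This function is continuous and monotone with values in $[1,1+m]$, so we can take $|\Lambda'|\le C_\eps\min(|\Lambda|,L)$.

Define $t_l$ by $G(t_l)=(1+\eps)^{-l}$. For $\lambda\in\Lambda'$, let $l(\lambda)$ be the first $l\ge0$ with $m^o_{f,\lambda}G(t_l)\le K$. For $l<l(\lambda)$ the numbers $m^o_{f,\lambda}G(t_l)/K$ exceed one and form a geometric sequence. Hence the sum of the bounds (\ref{chern}) over $\lambda\in\Lambda'$ and $l\le l(\lambda)$ is at most $C_\eps|\Lambda'|e^{-c_\eps x/K}$. This is arbitrarily small when $x$ is a large multiple of $d_m$, which proves (\ref{ulln}) at the grid points. For $t>t_{l(\lambda)}$ both terms on its left side are $O_\pr(d_m)$. Monotonicity, first in $t$ and then in $\lambda$, now gives (\ref{ulln}) everywhere with $C\eps$ in place of $\eps$. Since $\eps$ is arbitrary, the claim follows in these cases.

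Next assume (c). We have $V_2(\lambda,t)=V_1(0,t)-V_1(\lambda,t)$, so the result for $f=1$ gives
\begin{equation}\label{diff}
|V_2(\lambda,t)-m^o_{2,\lambda}G(t)|\le2\eps mG(t)+O_\pr(d_m).
\end{equation}
If $\lambda\ge\max(1,|h_i|)$, then $Q_2(\lambda,h_i)\ge\pr(0<Z<1)>1/3$. Under (S), therefore, $m^o_{2,\lambda}\ge cm/3$ for all positive $\lambda\in\Lambda$, and (\ref{diff}) implies (\ref{ulln}) for $f=2$. At $\lambda=0$ the second family is empty.

Whenever (\ref{ulln}) holds, its value at $t=0$ gives $(1-\eps)m^o_{f,\lambda}\le\hat m_{f,\lambda}+O_\pr(d_m)$. Hence
\[
V_f(\lambda,t)\le\frac{1+\eps}{1-\eps}\,\hat m_{f,\lambda}G(t)+O_\pr(d_m).
\]
The only remaining case is $f=2$ with $\eta>0$. There, (\ref{diff}) at $0$ and at $t$ gives
\[
V_2(\lambda,t)\le(|\B_{2,\lambda}|+4\eps m)G(t)+O_\pr(d_m)\le(1+4\eps/\eta)\,\hat m_{2,\lambda}G(t)+O_\pr(d_m).
\]
If family $f$ has any rejections, its rejection threshold $t$ satisfies $\hat m_{f,\lambda}G(t)=\alpha\hat k_{f,\lambda}$. Summing over $f$ proves (\ref{main}). The FDP statement follows on dividing by $R_{\hat\lambda}$, and the FDR statement follows because $FDP\le1$. \qed

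\medskip
The next two lemmas are proved in Section 6.5.

\begin{lemma}\label{le1}
(i) Under (\ref{basic}), uniformly in $i\in\Hn$, $0\le\lambda\le4\sqrt L$ and $t\ge0$,
\[
\pr(|S_i|\ge\lambda,\ |T_i|\ge t)=(1+o(1))Q_1(\lambda,h_i)G(t)+O(m^{-2}).
\]
(ii) Under (a) or (b) there are events $\mathcal E_i$, each determined by the data of coordinate $i$, with $\max_{i\in\Hn}\pr(\mathcal E_i^c)=O(1/m)$ and such that, uniformly in $i\in\Hn$, $1\le\lambda\le4\sqrt L$ and $t\ge0$,
\[
\pr(|S_i|<\lambda,\ |T_i|\ge t,\ \mathcal E_i)=(1+o(1))Q_2(\lambda,h_i)G(t)+O(m^{-2}).
\]
\end{lemma}

\begin{lemma}\label{le2}
(i) If $|x'|\le|x|$, then $Q_1(\lambda,x')\le Q_1(\lambda,x)$ and $Q_2(\lambda,x')\le e^{(x^2-x'^2)/2}Q_2(\lambda,x)$.

(ii) We have $|\partial_\lambda\log Q_1(\lambda,x)|\le2(1+\lambda)$ for $\lambda>0$, and $|\partial_\lambda\log Q_2(\lambda,x)|\le2(1+|x|)$ for $\lambda\ge1/2$.
\end{lemma}

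\subsection{Proof of Theorem \ref{th2}}

\emph{A reduction for Models 1 and 2.} Suppose that $t=t_m\to\infty$, that $M:=mG(t)\to\infty$, and that under the null
\begin{equation}\label{infl}
\liminf\pr(|T_i|\ge t)/G(t)>1+2\eps
\end{equation}
for some $\eps\in(0,1/\alpha-1)$. Take $m_1=\lceil(1/\alpha-1-\eps)M\rceil=o(m)$ alternatives. Make their mean differences so large that, with probability tending to one, all have $|T_i|\ge t$. Condition (S) holds because the null means are zero. By the law of large numbers, with probability tending to one the number of p-values not exceeding $G(t)$ is at least
\[
m_1+(1+3\eps/2)M\ge\lceil M/\alpha\rceil.
\]
On this event $R_{\hat\lambda}\ge R_0\ge M/\alpha$, and so $FDP\ge1-\alpha m_1/M\to\alpha(1+\eps)$. Thus (\ref{infl}) implies the conclusion of the theorem, whatever the value of $\eta$.

\emph{Model 1.} Suppose that $L\ge cn^{1/3}$ along a subsequence, and put $t=\sqrt c\,n^{1/6}\le\sqrt L$. The model satisfies every (M$_q$) and (E$_r$). Let $\bar E$ be the average of the $2n$ exponential variables of a null coordinate. In both Cases,
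\[
T_i=Y/D,\qquad Y=\sqrt{2n}(1-1/\bar E),\qquad D=\hat\sigma_{i,pool}/\bar E=1+O_\pr(n^{-1/2}).
\]
The variable $D$ is a scale-invariant function of the exponentials, so it is independent of $\bar E$. By Stirling's formula, $\bar E$ has density $(1+o(1))\sqrt{n/\pi}\,w^{-1}e^{-2n(w-1-\log w)}$. For $w=1/(1-v)$ we have $w-1-\log w=v^2/2+2v^3/3+O(v^4)$. Hence, uniformly for $|y|\le2t$, the density of $Y$ is
\[
(1+o(1))\,\phi(y)\exp\{-2y^3/(3\sqrt{2n})\}.
\]
Since $t^2n^{-2/5}\to0$,
\[
\pr(|T_i|\ge t)\ge\pr(D\le1+n^{-2/5})\,\pr\{t(1+n^{-2/5})\le|Y|\le2t\}
\ge\{\cosh(\sqrt2c^{3/2}/3)-o(1)\}G(t).
\]
This is (\ref{infl}). From now on we may assume $L=o(n^{1/3})$.

\emph{Model 2.} If the restriction in (c) is violated, then $q<3$ and $L\ge cn^{1-2/q}$ along a subsequence. Thus $(8n/L)^{q/2}/n=O(1)$, and (M$_q$) holds. Put $t=\sqrt L$. With probability tending to $e^{-2}$, all $2n$ Bernoulli variables of a coordinate vanish. Given this event, a null $T_i$ has the form $(Z-4/t)/D$, where $D=1+O_\pr(n^{-1/2})$ is independent of $Z$. Arguing as above,
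\[
\pr(|T_i|\ge t)\ge(e^{-2}\cosh4-o(1))G(t).
\]
As $e^{-2}\cosh4>3$, (\ref{infl}) holds.

\emph{Model 3.} If the restriction in (a) is violated, take $\nu=n^{1-q/2}$ and a subsequence on which $m\nu\to\infty$. Then (M$_q$) holds. If the restriction in (b) is violated, then $L\ge cn^{r/2}$ along a subsequence, and we take $\nu=n\exp(-cn^{r/2}/2)$. Then $\nu\to0$, $m\nu\to\infty$, and (E$_r$) holds with $t_0=c/(2a^r)$.

For any null coordinate with common mean $\mu$, (\ref{ST}) gives
\begin{equation}\label{rot}
S_i=\mu|\hat\omega_i|+\hat e_1u_1+\hat e_2u_2,\qquad T_i=\hat e_2u_1-\hat e_1u_2,
\end{equation}
where $\hat e=\hat\omega_i/|\hat\omega_i|$ and $u_j=\hat\omega_{i,j}(\bar X_{i,j}-\mu)$.

Call an observation with $J=1$ an outlier. Coordinates without outliers have Gaussian data, and the centering term shifts $\sqrt n\bar X_{i,1}$ by $-a\nu\to0$. By chi-square tail bounds, simultaneously for all of them the variance estimates are $1+o_\pr(1)$ and $|u|\le(\sqrt2+o_\pr(1))\sqrt L$. The limit of $\mu\sqrt{(n_1+n_2)/L}$ is $6$ in Case I and $4\sqrt{52/27}>5.5$ in Case II. Both exceed $4+\sqrt2$. So, with probability tending to one, none of these coordinates belongs to $\B:=\B_{2,4\sqrt L}$.

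There are $(1+o_\pr(1))m\nu$ coordinates with one outlier, and $o_\pr(m\nu)$ with more. Fix $z$ with $G_0(z)<\alpha/2$. We claim that, given exactly one outlier,
\begin{equation}\label{pi}
\pr(i\in\B)\to\pi_0>0,\qquad \pr(i\in\B,\ |T_i|>z)\to\pi_1>2\pi_0/3.
\end{equation}
Under this conditioning, $\hat\sigma_{i,1}^2=1+a^2+O_\pr(n^{-1/2})$ and $\hat\sigma_{i,2}^2=\sigma^2+O_\pr(n^{-1/2})$.

In Case I we get $\hat\sigma_{i,pool}\to2$ and $S_i/\sqrt L\to3$ in probability, while $T_i$ converges in law to $(Z+\sqrt{3\varrho})/2$. So (\ref{pi}) holds for large $\varrho$.

In Case II we get $\mu|\hat\omega_i|=4\sqrt L+x+o_\pr(1)$ and $\hat e\to e=(1,\sqrt{26})/\sqrt{27}$. Also $u$ converges in law to $((Z_1+5)/\sqrt{26},Z_2)$, with $Z_1,Z_2$ independent standard normal. Hence $(S_i-4\sqrt L-x,\,T_i)$ converges to a nondegenerate normal vector $(S^*,T^*)$. Its law does not depend on $x$, and its components have covariance $e_1e_2(1/26-1)\ne0$. It follows that $\pr(|T^*|>z\mid S^*<-x)\to1$ as $x\to\infty$. So (\ref{pi}) holds for large $x$.

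By the law of large numbers, $|\B|=(\pi_0+o_\pr(1))m\nu$, and with probability tending to one more than half of the members of $\B$ have $p_i\le\alpha/2$. Since $\eta=0$, this gives $R_{\hat\lambda}\ge\hat k_{2,4\sqrt L}\ge|\B|/2\to\infty$. All hypotheses are null, so $FDP=1$ on this event. \qed

\subsection{Proof of Theorem \ref{th3}}

For small $\eps>0$, (\ref{main}) gives
\begin{equation}\label{true}
m_1\ge R_{\hat\lambda}-V_{\hat\lambda}\ge(1-\alpha-\eps)\max_{\lambda\in\Lambda}R_\lambda-o_\pr(m_1).
\end{equation}
By (\ref{ulln}) with $f=1$ and $\lambda=0$, and since $m_0/m\to1$, we have $R_0-V_0\le(1-\alpha+\eps)R_0+o_\pr(m_1)$. Thus $\mathrm{power}_{BH}-\mathrm{power}_{US}\le2\eps/(1-\alpha-\eps)+o_\pr(1)$, which proves (i).

For (ii), replace $\kappa$ by $\min(\kappa,4)$. This does not change $\theta_*$, because $h\le2$. Let $0<\delta<1-\beta$, and let $\lambda^\circ$ be the largest $\lambda\in[0,(\kappa-\delta)_+\sqrt L]$ with $m^o_{1,\lambda}\ge m^{\beta+\delta}$. Either $m^o_{1,\lambda^\circ}=m^{\beta+\delta}$, or $\lambda^\circ$ is the right endpoint and
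\[
m^o_{1,\lambda^\circ}\le O(m^\gamma)+2m^{1-(\kappa-\delta-h)_+^2/2}.
\]
Choose $\lambda\in\Lambda\cap[\lambda^\circ-2\delta\sqrt L,\lambda^\circ]$. By Lemma \ref{le2}(ii), for large $m$ and an absolute constant $C$,
\[
m^{\beta+\delta}\le m^o_{1,\lambda}\le m^{\beta+\theta_*^2/2+C\delta}.
\]
The lower bound and (\ref{ulln}) give $\hat m_{1,\lambda}/m^o_{1,\lambda}\to1$ in probability. Take $\delta<\theta$ so small that $(\theta-\delta)^2>\theta_*^2+2C\delta$. Then $\hat m_{1,\lambda}G((\theta-\delta)\sqrt L)=o_\pr(m_1)$.

For $i\in\Ha$, the moment bound gives $\hat\omega_{i,j}/\omega_{i,j}\to1$ in probability, and we have $\sum_j\omega_{i,j}^2\mu_{i,j}^2=h_i^2+\theta^2L$. Hence $|T_i|=(\theta+o_\pr(1))\sqrt L$ and $S_i=h_i+o_\pr(|h_i|+\sqrt L)$, with probability bounds uniform in $i$. By Markov's inequality, at least $(\rho-o_\pr(1))m_1$ alternatives lie in $\B_{1,\lambda}$ and have $|T_i|\ge(\theta-\delta)\sqrt L$.

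Let $k=\lfloor(\rho-\eps)m_1/(1-\alpha)\rfloor$ with $0<\eps<\rho$. By the preceding paragraphs and (\ref{ulln}), the number of members of $\B_{1,\lambda}$ with $p_i\le\alpha k/\hat m_{1,\lambda}$ is at least $\rho m_1+\alpha k-o_\pr(m_1)$. This exceeds $k$ with probability tending to one, and then $R_\lambda\ge k$. Now apply (\ref{true}) and let $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{th4}}

We use a prior with one signal in each block, a standard device for sparse testing lower bounds; see Abraham, Castillo and Roquain (2021). The known-variance version of $(S_i,T_i)$ is sufficient for coordinate $i$. It is normal with identity covariance, and its mean can be any point of $\mathbb R^2$.

Form $m_1$ disjoint blocks of coordinates of equal size. Independently in each block, choose one coordinate uniformly and give it mean $(\kappa,\theta)\sqrt L$. Coordinates outside the blocks have mean zero. The other means are set as follows.
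\begin{itemize}
\item If $\theta^2<2(\gamma-\beta)$, put $b=\gamma-\beta$ and give the other members of the blocks mean $(\kappa,0)\sqrt L$.
\item Otherwise $\theta^2+(\kappa-h)_+^2<2(1-\beta)$. Put $b=1-\beta$ and give them mean $(\min(h,\kappa),0)\sqrt L$.
\end{itemize}
Take the block size to be $\lfloor m^b\rfloor$. In both cases (\ref{P1}) and (\ref{P2}) hold. The two means in a block are $w\sqrt L$ apart, with $0<w<\sqrt{2b}$.

Let $\pi_i$ be the posterior probability that $i$ is a signal. Within a block it increases with the projection of the observation, centered at the null mean, on the direction of the signal. For the true signal $i^*$ this projection is $w\sqrt L+O_\pr(1)$. The number of nulls in the block whose projection exceeds $(w+\sqrt{2b})\sqrt L/2$ tends to infinity in probability. The $\pi_i$ in a block sum to one, so $\pi_{i^*}\to0$ in probability.

If $FDP\le\alpha'$, the rejection set $\mathcal R$ has at most $m_1/(1-\alpha')$ elements. For every $\delta>0$, under the prior,
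\[
\ep\Big[|\mathcal R\cap\Ha|\,I\Big\{|\mathcal R|\le\frac{m_1}{1-\alpha'}\Big\}\Big]
\le\frac{\delta m_1}{1-\alpha'}+\ep\sum_i\pi_iI\{\pi_i>\delta\}
=\frac{\delta m_1}{1-\alpha'}+m_1\pr(\pi_{i^*}>\delta).
\]
So the left side is $o(m_1)$. By Markov's inequality, the prior average of $\pr(FDP\le\alpha',\ \mathrm{power}\ge\eps)$ tends to zero. For some configuration this probability is at most the average. \qed

\subsection{Proofs of the lemmas}

\noindent\textbf{Proof of Lemma \ref{le2}.} Let $x,\lambda\ge0$. Part (i) follows from
\[
\partial_xQ_1=\phi(\lambda-x)-\phi(\lambda+x)\ge0,\qquad
e^{x^2/2}Q_2(\lambda,x)=\int_{-\lambda}^{\lambda}\phi(v)\cosh(xv)\,dv.
\]
For (ii), note that $|\partial_\lambda Q_f|\le2\phi(\lambda-x)$. Mills' inequality gives $Q_1\ge\pr(Z\ge\lambda-x)\ge\phi(\lambda-x)/(1+\lambda)$. For $\lambda\ge1/2$,
\[
Q_2\ge\int_0^1\phi(\lambda-x-w)\,dw\ge\phi(\lambda-x)\int_0^1e^{-wx}\,dw\ge\frac{\phi(\lambda-x)}{1+x}.
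\]
\qed

\medskip
For Lemma \ref{le1} we need a local estimate for truncated data. It says that the sum of squares stays within $o(1/L)$ of its typical value, relatively, even when the sum is held at a moderate deviation.

\begin{lemma}\label{le3}
Assume (\ref{basic}). Let $\xi=\xi_{i,j}$ and $\tau_j=\sqrt{n_j/L}$, and let $y_1,y_2,\ldots$ be i.i.d.\ with the law of $\xi/\tau_j$ given $|\xi|\le\tau_j$. For an integer $0\le k\le L$, put
\[
W=L^{-1/2}\sum_{l\le n_j-k}y_l,\qquad U=\sum_{l\le n_j-k}y_l^2-L.
\]
Fix $s\in\mathbb R$ and $\delta>0$, and let $I_x=[x,x+\delta/\sqrt L)$. Uniformly in $i,j,k$ and $|x|\le3\sqrt L$,
\begin{align}
\ep e^{xW+sU}&=(1+o(1))e^{x^2/2},\label{mgf}\\
\ep[e^{sU}I\{W\in I_x\}]&=(1+o(1))\pr(Z\in I_x).\label{loc}
\end{align}
\end{lemma}

\noindent\textbf{Proof.} The moment bound gives
\begin{equation}\label{trunc}
n_j\ep[|\xi/\tau_j|^lI\{|\xi|>\tau_j\}]\le Cn_j\tau_j^{-q_0}\le C\Delta,\qquad l=0,1,2.
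\end{equation}
Since $\ep\xi=0$, $\ep\xi^2=1$ and $|y_1|\le1$, it follows that
\[
n_j\ep y_1=O(\Delta),\qquad n_j\ep y_1^2=L+O(\Delta),\qquad n_j\ep|y_1|^3\le n_j\ep|y_1|^{q_0}=O(\Delta).
\]
Let $Y=xy_1/\sqrt L+sy_1^2$, so that $|Y|\le(3+|s|)|y_1|$. Taylor expansion gives $n_j(\ep e^Y-1)=sL+x^2/2+O(\Delta)$. Therefore
\[
(n_j-k)\log\ep e^Y=sL+x^2/2+O(\Delta+L^2/n),
\]
which proves (\ref{mgf}).

Let $\pr^*$ have density proportional to $e^{xW+sU}$. Under it the summands are again i.i.d. We have $\ep e^Y=1+O(L/n_j)$, and
\[
n_j\ep y_1e^Y=x\sqrt L+O(\Delta),\qquad n_j\ep y_1^2e^Y=L+O(\Delta),\qquad n_j\ep|y_1|^3e^Y=O(\Delta).
\]
So under $\pr^*$ the variable $W'=\sqrt L(W-x)$ has mean $o(1)$ and variance $(1+o(1))L$. Its Berry--Esseen error is $O(\Delta L^{-3/2})$. Hence
\[
\pr^*(0\le W'<v)=(v+o(1))/\sqrt{2\pi L}\qquad\mbox{uniformly in }0\le v\le\delta.
\]
By (\ref{mgf}) and integration by parts, the left side of (\ref{loc}) equals
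\[
(1+o(1))e^{-x^2/2}\,\ep^*[e^{-xW'/\sqrt L}I\{0\le W'<\delta\}]
=(1+o(1))\frac{\phi(x)}{\sqrt L}\int_0^\delta e^{-xv/\sqrt L}\,dv.
\]
The last expression is $(1+o(1))\pr(Z\in I_x)$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{le1}.} It suffices to treat $t\le4\sqrt L$, with $G_0$ in place of $G$. For larger $t$, both sides are then $O(m^{-2})$ by monotonicity. Fix $i\in\Hn$, with common mean $\mu$, and a small $\delta>0$. The constants $C$ and $H$ below do not depend on $\delta$, although the $o(1)$ terms may.

\emph{Step 1. Conditioning on the large observations.} Call a standardized error in sample $j$ large if its absolute value exceeds $\tau_j$. Let $\mathcal J$ record the positions and values of the large errors. Let $k_j$ be their number in sample $j$, and put
\[
A_j=\sum_{\rm large}\xi/\sqrt{n_j},\qquad B_j=\sum_{\rm large}\xi^2/n_j,\qquad k=k_1+k_2,\qquad B=B_1+B_2,
\]
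where the sums run over sample $j$. Then $A_j^2\le k_jB_j$. By (\ref{trunc}), $\pr(k\ge1)=O(\Delta)$ and $\pr(k_j>L)\le(C\Delta)^L=O(m^{-2})$. We condition on $\mathcal J$ with $k_1,k_2\le L$.

The remaining errors define independent pairs $(W_j,U_j)$, $j=1,2$, as in Lemma \ref{le3}. Put $W=(W_1,W_2)$ and $D=|U_1|+|U_2|$. Cover $[-2\sqrt L,2\sqrt L]^2$ by disjoint half-open squares of side $\delta/\sqrt L$, all inside $[-3\sqrt L,3\sqrt L]^2$. Let $\mathcal G$ be the event that $W$ lies in one of these squares and $D\le L/4$. Applying (\ref{mgf}) with $(x,s)=(\pm2\sqrt L,0)$ and $(0,\pm16)$ gives $\pr(\mathcal G^c\mid\mathcal J)=O(m^{-2})$.

Let $\mathbf Z$ be standard normal in $\mathbb R^2$, and fix $s>0$. On $\{D\ge\delta\}$ we have
\[
e^{sD}\le C_{s,\delta}\{\cosh(sU_1)\cosh(sU_2)-1\}.
\]
Hence (\ref{loc}), used with $s$, $-s$ and $0$, shows that uniformly over the squares $\mathcal I$,
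\begin{equation}\label{layer}
\begin{split}
\pr(W\in\mathcal I,\ D<\delta\mid\mathcal J)&=(1+o(1))\pr(\mathbf Z\in\mathcal I),\\
\ep[e^{sD}I\{W\in\mathcal I,\ D\ge\delta\}\mid\mathcal J]&=o(1)\pr(\mathbf Z\in\mathcal I).
\end{split}
\end{equation}

\emph{Step 2. An affine map and a bound on its law.} Put $v_j^2=1+B_j$ in Case II, and $v_1^2=v_2^2=1+(n_1B_1+n_2B_2)/(n_1+n_2)$ in Case I. Define
\[
\omega'_j=\omega_{i,j}/v_j,\qquad e'=\omega'/|\omega'|,\qquad h'=\mu|\omega'|,\qquad u'_j(z)=(z_j+A_j)/v_j,
\]
and, in parallel with (\ref{rot}),
\[
F(z)=\big(h'+e_1'u_1'(z)+e_2'u_2'(z),\ \ e_2'u_1'(z)-e_1'u_2'(z)\big).
\]
Since $1\le v_j^2\le1+B$,
\begin{equation}\label{hh}
h'^2\le h_i^2\le(1+B)h'^2.
\end{equation}
Moreover $v_j^2\ge1+B_j/c_0$, where $c_0=1$ in Case II and $c_0$ is an upper bound for $(n_1+n_2)/n$ in Case I. By the Cauchy--Schwarz inequality, $(z_j+A_j)^2\le(z_j^2+c_0k_j)(1+B_j/c_0)$. Thus
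\begin{equation}\label{CS}
|u'(z)|^2\le|z|^2+c_0k.
\end{equation}
By a change of variables, the density of $u'(\mathbf Z)$ is at most $v_1v_2e^{c_0k/2}$ times the standard normal density. The latter is invariant under orthogonal maps. Writing $\mathcal N_x$ for the normal law with mean $(x,0)$ and identity covariance, we obtain
\begin{equation}\label{dom}
\pr(F(\mathbf Z)\in\cdot\mid\mathcal J)\le\Gamma\,\mathcal N_{h'}(\cdot),\qquad \Gamma=(1+B)e^{c_0k/2}.
\end{equation}
When $k=0$, this is an equality with $\Gamma=1$ and $h'=h_i$.

\emph{Step 3. Comparison of $(S_i,T_i)$ with $F$.} We have the identity
\[
\frac{\hat\sigma_{i,j}^2}{\sigma_{i,j}^2}=\frac{n_j}{n_j-1}\Big\{1+B_j+\frac{U_j}{L}-\frac{(W_j+A_j)^2}{n_j}\Big\}.
\]
On $\mathcal G$, $(W_j+A_j)^2\le CL(1+B_j)$. Since $L^2/n\to0$, in both Cases and for large $m$,
\[
|(\omega_j'/\hat\omega_{i,j})^2-1|\le(2D+\delta)/L\le3/5.
\]
In particular $\hat\omega_{i,j}/\omega_j'\in[1/2,2]$. Both $|\hat\omega_{i,j}/\omega_j'-1|$ and $|\hat e-e'|$ are at most $C(D+\delta)/L$. Also $u_j=u_j'(W)\hat\omega_{i,j}/\omega_j'$, and (\ref{CS}) gives $|u'(z)|\le C\sqrt L$ on the squares.

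Now use (\ref{rot}). There are constants $H\ge6$ and $C_1$ such that, on $\mathcal G$ and for every $z$ in the square containing $W$, the following hold.
\begin{itemize}
\item $|T_i-F_2(z)|\le C_1(D+\delta)/\sqrt L$.
\item If $|h'|>H\sqrt L$, then $|S_i|>4\sqrt L$ and $|F_1(z)|>4\sqrt L$.
\item If $|h'|\le H\sqrt L$, then $|S_i-F_1(z)|\le C_1(D+\delta)/\sqrt L$.
\end{itemize}

For real $y$ define the regions
\begin{align*}
E_1(y)&=\{w\in\mathbb R^2:\ |w_1|\ge\lambda-y/\sqrt L,\ |w_2|\ge t-y/\sqrt L\},\\
E_2(y)&=\{w\in\mathbb R^2:\ |w_1|<\lambda+y/\sqrt L,\ |w_2|\ge t-y/\sqrt L\}.
\end{align*}
Lemma \ref{le2}(ii) gives
\begin{equation}\label{shift}
\begin{split}
\mathcal N_x(E_f(y))&\le e^{Cy}Q_f(\lambda,x)G_0(t)\qquad(y\ge0),\\
\mathcal N_x(E_f(-y))&\ge e^{-Cy}Q_f(\lambda,x)G_0(t)\qquad(0\le y\le1).
\end{split}
\end{equation}
These bounds hold for all $x$ when $f=1$. When $f=2$, they hold for $|x|\le H\sqrt L$ and $\lambda\ge1$.

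Split $\mathcal G$ according to the square containing $W$ and the integer $l\ge1$ with $(l-1)\delta\le D<l\delta$. If $(S_i,T_i)\in E_f(0)$ somewhere on such a piece, then $F$ maps the whole square into $E_f(C_1(l+1)\delta)$. Sum over these squares, using (\ref{layer}), (\ref{dom}) and (\ref{shift}). With $s$ a sufficiently large constant, we get
\begin{align}
\pr\{(S_i,T_i)\in E_f(0),\ \mathcal G\mid\mathcal J\}
&\le\Gamma Q_f(\lambda,h')G_0(t)\Big\{(1+o(1))e^{C\delta}+o(1)\sum_{l\ge2}e^{Cl\delta-s(l-1)\delta}\Big\}\notag\\
&\le(e^{C\delta}+o(1))\,\Gamma Q_f(\lambda,h')G_0(t).\label{upper}
\end{align}
For $f=2$ and $|h'|>H\sqrt L$, the left side is zero.

Conversely, let $k=0$. If $D<\delta$ and the square containing $W$ meets $F^{-1}(E_f(-2C_1\delta))$, then $(S_i,T_i)\in E_f(0)$. The probability that $\mathbf Z$ lies in none of the squares is $O(m^{-2})$. Hence
\begin{equation}\label{lower}
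\pr\{(S_i,T_i)\in E_f(0),\ k=0\}\ge(e^{-C\delta}-o(1))Q_f(\lambda,h_i)G_0(t)-O(m^{-2}).
\end{equation}
For $f=2$ and $|h_i|>H\sqrt L$ this holds trivially, because then $Q_2(\lambda,h_i)=O(m^{-2})$.

\emph{Step 4. Averaging over the large observations.} Let $\psi_1,\psi_2$ be nonnegative functions. Summing over the possible nonempty sets of large observations gives
\begin{equation}\label{prod}
\ep\Big[I\{k\ge1\}\prod_{j}\prod_{\rm large}\psi_j(\xi)\Big]
\le\exp\Big\{\sum_jn_j\ep[\psi_j(\xi_{i,j})I\{|\xi_{i,j}|>\tau_j\}]\Big\}-1.
\end{equation}

Let $f=1$. By (\ref{hh}) and Lemma \ref{le2}(i), $Q_1(\lambda,h')\le Q_1(\lambda,h_i)$. The factor $\Gamma$ is at most the product in (\ref{prod}) with $\psi_j(x)=e^{c_0/2}(1+x^2/n_j)$. So (\ref{trunc}) gives $\ep[\Gamma I\{k\ge1\}]=O(\Delta)$. Average (\ref{upper}) over $\mathcal J$, combine it with (\ref{lower}), and let $\delta\to0$. This proves (i).

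Let $f=2$. Only values of $\mathcal J$ with $|h'|\le H\sqrt L$ contribute to (\ref{upper}). For these, (\ref{hh}) and Lemma \ref{le2}(i) give
\[
\Gamma Q_2(\lambda,h')\le\Gamma e^{H^2LB/2}Q_2(\lambda,h_i)\le e^{c_0k/2+H^2LB}Q_2(\lambda,h_i).
\]
For numbers $b_j\ge\tau_j$, let $\mathcal E_i$ be the event that all standardized errors in sample $j$ are at most $b_j$ in absolute value, $j=1,2$. This event is determined by $\mathcal J$ and contains $\{k=0\}$. By (\ref{prod}), the argument for (i) also proves (ii), provided that
\begin{equation}\label{need}
n_j\pr(|\xi_{i,j}|>b_j)=O(1/m),\qquad
n_j\ep\big[e^{H^2L\xi_{i,j}^2/n_j}I\{\tau_j<|\xi_{i,j}|\le b_j\}\big]\to0
\end{equation}
uniformly in $i$.

Under (a), take $b_j=\sqrt{n_j}/(2H)$. The first quantity in (\ref{need}) is $O(n^{1-q/2})=O(1/m)$. The second is at most $Cm^{1/4}L^{q/2}n^{1-q/2}=O(m^{-3/4}L^{q/2})$.

Under (b), take $b_j=\max[\tau_j,\{\log(mn_j)/t_0\}^{1/r}]$. The first requirement follows from Markov's inequality. For $\tau_j<|x|\le b_j$ and large $m$, the assumption $L=o(n^{r/2})$ gives
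\[
H^2Lx^2/n_j\le C|x|^r\{\log(mn_j)\}^{2/r}/n_j\le t_0|x|^r/2.
\]
So the second quantity is at most $Cn_j\exp(-t_0\tau_j^r/2)$. This tends to zero because $\tau_j\ge n_j^{1/3}$ for large $m$. \qed

\end{document}
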